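# A Nearly Optimal Control for the Finitely Convergent Reflection Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The reflection algorithm of Motzkin and Schoenberg, which is ART3 applied to one-sided constraints, solves a system of linear inequalities in finitely many steps if the solution set is full dimensional. Chen and Herman asked how the control of such an algorithm should be chosen to make it efficient. We determine the best possible worst-case number of reflections, up to logarithmic factors. Suppose that the normals of the $M$ constraints span $d$ dimensions and that the solution set contains a ball of radius $r$ whose center is within distance $\kappa r$ of the starting point. We give a randomized control that, started at a random point of a ball, reaches an exactly feasible point after $O(\kappa\sqrt d)$ reflections in expectation, up to a factor polylogarithmic in $\kappa$, the size of the system and the relative radius of the starting ball. It checks all $M$ constraints before each reflection. For $\kappa\ge4\sqrt d$, every control needs $\kappa\sqrt d/8$ reflections in the worst case. The cyclic control, the control of ART3+ and the most violated constraint control can need order $\kappa^2$ reflections with only six constraints. From an arbitrary prescribed starting point, a variant that is given an upper bound on $\kappa$ attains our bound with an extra factor $M$, with high probability. All results assume exact real arithmetic.

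**Categories and Subject Descriptors:** G.1.3 [Numerical Analysis]: Numerical Linear Algebra; G.4 [Mathematical Software]: Algorithm design and analysis

**General Terms:** Algorithms; Theory

**Additional Key Words and Phrases:** ART3; control sequence; finite convergence; linear feasibility; relaxation method

## 1. INTRODUCTION

We write $B(x,r)$ for the closed Euclidean ball with center $x$ and radius $r$, and we put $u^\pm=\max(\pm u,0)$. The letters $C$ and $c$ denote positive absolute constants.

A *problem* is a system of constraints on $x\in\mathbb R^N$,

$$g_i(x)=\langle a_i,x\rangle-b_i\le0,\qquad \|a_i\|=1,\qquad 1\le i\le M.$$

Let $d$ be the dimension of the span of the $a_i$, and let $v(x)=\max_i g_i(x)$. We assume throughout that the feasible set contains a ball $B(z,r)$, that is, $g_i(z)\le-r<0$ for all $i$. We also assume that the starting point lies in $B(z,R)$, where $R\ge r$, and we put $\kappa=R/r$.

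The *reflection algorithm* repeatedly selects an $i$ with $g_i(x)>0$ and replaces $x$ by

$$\rho_i(x)=x-2g_i(x)a_i .$$

We call this a *correction* of *size* $g_i(x)$. A *control* is any rule, deterministic or random, for selecting $i$. A *check* is an evaluation of one $g_i$, and a *pass* consists of one check of every constraint.

The basic identity is

$$\|\rho_i(x)-y\|^2=\|x-y\|^2+4g_i(x)g_i(y).\tag{1}$$

Thus a correction never increases the distance to a feasible point. In particular, the iterates stay in $B(z,R)$, and the sizes $v_k$ of the corrections satisfy

$$\sum_k v_k\le R^2/(4r).\tag{2}$$

If $x$ is an infeasible iterate, then $x+\frac{v(x)}{v(x)+r}(z-x)$ is feasible and lies within $\kappa v(x)$ of $x$. Hence

$$\text{all iterates after }x\text{ lie in }B(x,2\kappa v(x)).\tag{3}$$

Finite convergence under the most violated constraint control was proved in [Motzkin and Schoenberg 1954]. The algorithm ART3 [Herman 1975] treats hyperslabs in cyclic order, and its step is a reflection whenever the violation is at most half the width of the slab. A one-sided constraint can be regarded as a very wide slab, so on our problems ART3 is the reflection algorithm with cyclic control. Conversely, a hyperslab can be written as two of our constraints. The variant ART3+ [Herman and Chen 2008] temporarily drops constraints that it finds satisfied.

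Chen and Herman [2010] generalized this device and posed the question that motivates us: how should the starting point and the control of a finitely convergent algorithm be specified so that it is efficient? They proved that their controls preserve finite convergence and supported their efficiency by experiments.

The standard rate estimates for relaxation methods [Agmon 1954; Goffin 1980; Mandel 1984; De Loera et al. 2017] are quadratic in a condition number, as is the perceptron bound [Novikoff 1962]. Linear dependence is attained by methods with a different kind of step, such as the smooth perceptron [Soheili and Peña 2012]. More recent work on finite convergence concerns reflections [Athreya et al. 2018; Ekanayake et al. 2023] and overrelaxed projections [Kolobov et al. 2022]. We know of no earlier control of the reflection algorithm with a general bound that is subquadratic in $\kappa$, even for fixed $M$ and $N$.

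We prove the following.

- From a random point of a ball of radius $\delta$, an explicit control reaches exact feasibility in an expected number of passes and corrections that is $O(\kappa\sqrt d\,\ln^3(2MN\kappa R/\delta))$. It is not told $z$, $r$ or $R$ (Theorem 5.1).
- For $\kappa\ge4\sqrt d$, no control improves this worst-case number of corrections by more than the logarithmic factor (Theorem 2.1).
- ART3, ART3+ and the most violated constraint control can need $c\kappa^2$ corrections with $M=6$ and $N=5$, even from a random start (Theorem 2.2).
- Given an upper bound on $\kappa$, a variant of the control works from every starting point. With high probability it needs $M\kappa\sqrt d$ passes, up to logarithmic factors (Theorem 5.2).

Since $\kappa$ can be exponential in the length of the input, these results are consistent with [Goffin 1982].

Several ingredients come from elsewhere. The control uses exponential weights; see [Arora et al. 2012]. Its random clocks are those of the local bouncy particle sampler [Peters and de With 2012; Bouchard-Côté et al. 2018], with our iterate in the role of the particle's velocity. Lemma 3.1 combines the perceptron argument with a quantity familiar from hard sphere dynamics [Illner 1989]. Lemma 4.1 compares a path with its time reversal, as in [Crooks 1999]. The main task is to count reflections far from equilibrium and on all length scales, so that no accuracy parameter remains in the bound.

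## 2. EXAMPLES OF SLOW CONVERGENCE

### 2.1 A Lower Bound for Every Control

**THEOREM 2.1.** *Let $\kappa\ge4\sqrt d$. There are a problem with $N=d$, $M=2d$, $r=1$, $R=\kappa$, and a ball of radius $\kappa/4$ in $B(z,R)$, such that every control needs at least $\kappa\sqrt d/8$ corrections from every point of this ball.*

**PROOF.** Take the constraints $\pm x_l\le1$ for $1\le l\le d$, with $z=0$. Center the ball at $\frac{3\kappa}{4\sqrt d}(1,\dots,1)$. Its points satisfy $\|x\|_1\ge\kappa\sqrt d/2$, whereas feasible points satisfy $\|x\|_1\le d\le\kappa\sqrt d/4$. A correction decreases $\|x\|_1$ by at most 2. ∎

### 2.2 The Established Controls

**THEOREM 2.2.** *There are constants $c,\delta>0$ such that, for every sufficiently large $\kappa$, there are a problem with $M=6$, $N=5$, $r=1$, $R=\kappa$, and a ball $B(\bar x,\delta)\subset B(z,R)$, with the following property. From every point of this ball, the most violated constraint control makes at least $c\kappa^2$ corrections. So do ART3 and ART3+ with the constraints in the order $g_1,\dots,g_6$.*

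**PROOF.** We construct a periodic orbit in $\mathbb R^4=\mathbb C^2$ and then tilt the constraints into a fifth dimension. Indices are taken modulo 6.

Let $p_k=(e^{\mathrm i\pi k/3},0)$ for even $k$ and $p_k=(0,e^{\mathrm i\pi k/3})$ for odd $k$. Define

$$\phi_k(y)=\frac{\|y-p_{k+1}\|^2-\|y-p_k\|^2}{2\|p_{k+1}-p_k\|}.$$

This affine function has unit gradient, and its reflection exchanges $p_k$ and $p_{k+1}$. The squared distance between two of the points is 2 if their indices have opposite parity, and 3 otherwise. Therefore

$$\phi_k(p_k)>\max\Big(0,\max_{l\ne k}\phi_l(p_k)\Big).\tag{4}$$

Perturb the points, and with them the $\phi_k$, so that (4) persists and the six points $P_k=(p_k,\|p_k\|^2)\in\mathbb R^5$ are affinely independent. This is possible because affine independence fails only on the zero set of a nonzero polynomial.

Let $Q$ be the linear part of the composition of the six reflections. We claim that $I-Q$ is invertible. If $Qu=u$, then $p_1+u$ has a periodic orbit $p_k+u_k$, where $\|u_k\|=\|u\|$ and $u_{k+1}-u_k=\beta_k(p_{k+1}-p_k)$ for some scalars $\beta_k$. The midpoint of the $k$th step lies on $\{\phi_k=0\}$, so this step changes the squared norm by $(1+\beta_k)(\|p_{k+1}\|^2-\|p_k\|^2)$. Summing around the orbit gives

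$$\sum_k(1+\beta_k)(P_{k+1}-P_k)=0.$$

By affine independence, all $\beta_k$ have a common value $\beta$, and hence $u_k=\beta p_k+u'$ for some $u'$. If $\beta\ne0$, the equations $\|\beta p_k+u'\|^2=\|u\|^2$ put all the $P_k$ in a hyperplane. Thus $\beta=0$. Then $u$ is orthogonal to all the vectors $p_{k+1}-p_k$, which span $\mathbb R^4$. This proves the claim.

Put $\alpha=2(1+\max_k|\phi_k(0)|)/\kappa$ and

$$g_k(y,\zeta)=\sqrt{1-\alpha^2}\,\phi_k(y)-\alpha\zeta,\qquad z=(0,\kappa/2),\qquad \bar x=(p_1,0).$$

The normals have unit length, and $g_k(z)\le-1$. Let $\Phi=\rho_6\circ\dots\circ\rho_1$. Its linear part $Q_\alpha=\operatorname{diag}(Q,1)+O(\alpha)$ belongs to $SO(5)$, so it has a fixed unit vector $u_\alpha$. By the claim, we can take $u_\alpha=(0,1)+O(\alpha)$, and $I-Q_\alpha$ has a uniformly bounded inverse on $u_\alpha^\perp$ for small $\alpha$.

Write $\Phi(\bar x)-\bar x=\eta u_\alpha+u''$ with $u''\perp u_\alpha$. Both $\eta$ and $u''$ are $O(\alpha)$. Summing a geometric series on $u_\alpha^\perp$ gives

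$$\Phi^m(\bar x)=\bar x+m\eta u_\alpha+O(\alpha)=(p_1,m\eta)+O(\alpha+m\alpha^2).$$

For $m\alpha^2\le1$ we also have $\rho_k(p_k,m\eta)=(p_{k+1},m\eta)+O(\alpha+m\alpha^2)$.

Now apply the reflections cyclically to a point of $B(\bar x,\delta)$. They are isometries, so just before the $k$th reflection of cycle $m+1$ the point is $(p_k,m\eta)+O(\delta+\alpha+m\alpha^2)$. At this point each $g_l$ equals $\phi_l(p_k)+O(\delta+\alpha+m\alpha^2)$. By (4), constraint $k$ is violated, and is the most violated one, as long as $\delta$, $\alpha$ and $m\alpha^2$ are below a small constant. All three controls therefore follow this path for $c\kappa^2$ corrections. In particular, ART3+ finds no constraint to drop. ∎

### 2.3 Narrow Hyperslabs

When a point is far from a slab, ART3 projects it onto the middle hyperplane instead of reflecting it. With that step, no control can remove the quadratic dependence on $\kappa$.

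To see this, take two slabs of half-width 1 around lines through the origin of the plane that meet at a small angle $\theta$. Start on one line at distance $\kappa=4/\sin\theta$ from the origin. Until the norm has halved, exactly one slab is violated at each step, and ART3 multiplies the norm by $\cos\theta$. This takes order $\kappa^2$ steps. Our results apply to such problems after each slab has been split into two one-sided constraints.

## 3. A CONTROL BASED ON ACCUMULATED VIOLATIONS

By (2), a long run must consist mostly of small corrections. Theorem 2.2 shows that always taking the largest available correction does not prevent this. We instead introduce a fictitious time and favor constraints whose violation has accumulated over that time.

The following procedure acts on the current point $x$ and has a parameter $T>0$.

**Epoch($T$):**

1. $t\leftarrow0$, and $W_i\leftarrow1/M$ for all $i$.
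2. Evaluate all $g_i(x)$. If $x$ is feasible, stop the algorithm.
3. For each $i$ with $g_i(x)>0$, draw an independent exponential variable $E_i$ of mean 1, and set $\tau_i\leftarrow\ln(1+E_i/W_i)/g_i(x)$.
4. Let $i^*$ minimize $\tau_i$, and set $\tau\leftarrow\tau_{i^*}$. If $t+\tau>T$, end the epoch.
5. $t\leftarrow t+\tau$, and $W_i\leftarrow W_i\exp(\tau g_i(x))$ for all $i$.
6. $x\leftarrow\rho_{i^*}(x)$. Go to line 2.

An epoch with $n$ corrections uses $n+1$ passes, and its control stores $O(M)$ numbers. In the analysis, a feasible point simply remains unchanged for all later times and epochs.

A *history* on $[0,s]$ is a finite list $\omega=((t_1,i_1),\dots,(t_n,i_n))$ with $0<t_1<\dots<t_n\le s$. Together with an initial point $\xi$, it determines a right-continuous *path* $x(t)$ that applies $\rho_{i_k}$ at time $t_k$ and is constant otherwise. Put $v_k=g_{i_k}(x(t_k-))$. The path is *legal* if $\xi\in B(z,R)$ and every $v_k$ is positive. Define

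$$w_i(t)=\int_0^tg_i(x(u))\,du,\qquad U(t)=\frac1M\sum_ie^{w_i(t)},$$

$$S(t)=\sum_{t_k\le t}t_kv_k,\qquad A(t)=\int_0^t\big(x(u)-x(t)\big)\,du=2\sum_{t_k\le t}t_kv_ka_{i_k}.$$

Then $U(0)=1$ and

$$w_i(t)=\langle a_i,A(t)\rangle+t\,g_i(x(t)).\tag{5}$$

Line 3 solves $\int_0^{\tau_i}W_ie^{ug_i(x)}g_i(x)\,du=E_i$. Thus an epoch is the point process in which constraint $i$ is selected with intensity

$$\lambda_i(t)=M^{-1}e^{w_i(t)}g_i(x(t-))^+.$$

The total intensity is at most $Re^{RT}$, so an epoch is finite with probability one. Its history on $[0,s]$ has density

$$f_\xi(\omega)=\prod_k\lambda_{i_k}(t_k)\,\exp\Big(-\int_0^s\sum_i\lambda_i(t)\,dt\Big).\tag{6}$$

Here $d\omega$ is Lebesgue measure on the times and counting measure on $n$ and the indices. This is the standard likelihood formula for a point process [Daley and Vere-Jones 2003, Chapter 7]. For any nonnegative intensities that depend only on earlier events, the expression in (6) has integral at most 1.

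**LEMMA 3.1.** *Suppose that a legal path satisfies $w_i(t)\le L$ for all $i$ and all $t\le s$, where $L>0$. Then, for $0<t\le s$,*

$$S(t)\le2L\kappa^2,\qquad\|A(t)\|\le3L\kappa,\qquad v(x(t))\le4L\kappa/t.$$

**PROOF.** Consider the $k$th correction, and write $a=a_{i_k}$, $w=w_{i_k}(t_k)$ and $\beta=-g_{i_k}(z)\ge r$. Both $A$ and $x$ change only in the direction $a$. By (5), $\langle a,A\rangle$ changes from $w-t_kv_k$ to $w+t_kv_k$. Also, $\langle a,x-z\rangle$ changes from $\beta+v_k$ to $\beta-v_k$. Hence the increments of $\|A\|^2$ and $\langle A,x-z\rangle$ are

$$4wt_kv_k\qquad\text{and}\qquad2\beta t_kv_k-2wv_k,$$

respectively. Summing and using (2), we obtain $\|A\|^2\le4LS$ and

$$2rS-\frac{LR^2}{2r}\le\langle A,x-z\rangle\le2R\sqrt{LS}.$$

Therefore $S\le\kappa\sqrt{LS}+L\kappa^2/4\le S/2+3L\kappa^2/4$. This gives the first two bounds. The third follows from (5). ∎

## 4. THE EFFICIENCY OF ONE EPOCH

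The bound on $S$ limits the number of corrections for which $t_kv_k$ is large. The other corrections are unlikely as long as $U$ is small. We now show that $U$ does remain small.

Throughout this section, $Z\ge\max(M,\kappa)$ is a number that exceeds a sufficiently large absolute constant. We use this to absorb constants and powers of $\ln Z$ into powers of $Z$. We also fix $D,T>0$, put

$$\Lambda=\ln Z,\qquad\varepsilon=Z^{-23},\qquad t_*=\frac1{Z^2D},\qquad h=\ln(T/t_*),$$

and assume that $DT\ge1$ and $h\le Z^2$.

A legal path on $[0,s]$, where $s\le T$, is *regular* if

- $U\le Z^2$ throughout;
- it has at most $Z^4$ corrections;
- it has no correction in $[0,t_*]$.

On a regular path $w_i\le3\Lambda$, so Lemma 3.1 gives

$$S(t)\le6\Lambda\kappa^2\le Z^3,\qquad\|A(t)\|\le Z^2,\qquad v(x(t))\le Z^2/t.\tag{7}$$

A pair $(\hat y,\hat A)$ of vectors *describes* a path on $[0,s]$ with endpoint $y=x(s)$ if

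$$\|A(s)-\hat A\|\le\varepsilon\quad\text{and}\quad|g_i(y)-g_i(\hat y)|\le\varepsilon\big(|g_i(y)|+1/s\big)\ \text{ for all }i.\tag{8}$$

Large residuals need only be known to relative accuracy. This will keep the number of descriptions small even in very long epochs.

**LEMMA 4.1.** *Fix $s\in[t_*,T]$ and a pair $(\hat y,\hat A)$. Let $\mathcal E$ be a measurable set of histories on $[0,s]$. Suppose that each $\omega\in\mathcal E$ is measurably assigned an initial point $\xi(\omega)$ for which the resulting path is regular and is described by $(\hat y,\hat A)$. Then*

$$\int_{\mathcal E}f_{\xi(\omega)}(\omega)\,e^{U(s)}\,d\omega\le e^2.$$

**PROOF.** Put $\gamma_i(t)=t\,g_i(x(t))$ and

$$\mu_i(t)=\frac{e^{w_i(t)}\gamma_i(t)^-}{Mt}.$$

A reflection reverses the sign of its own constraint, so $\mu_{i_k}(t_k)=\lambda_{i_k}(t_k)$. Between corrections, $\sum_i(\lambda_i-\mu_i)=U'$. Consequently,

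$$f_{\xi(\omega)}(\omega)\,e^{U(s)-1}=\prod_k\mu_{i_k}(t_k)\,\exp\Big(-\int_0^s\sum_i\mu_i(t)\,dt\Big).\tag{9}$$

We compare the right side with the density of a single process that runs backward from $s$.

For an arbitrary history, let $\hat x(t)$ be obtained from $\hat y$ by applying the reflections with $t_k>t$, latest first. Define

$$\hat\gamma_i(t)=t\,g_i(\hat x(t)),\qquad\hat A(t)=\hat A+2\sum_{t_k>t}\hat\gamma_{i_k}(t_k)a_{i_k},\qquad\hat w_i(t)=\langle a_i,\hat A(t)\rangle+\hat\gamma_i(t).$$

These quantities depend only on events strictly after $t$. With the true terminal data $(y,A(s))$ in place of $(\hat y,\hat A)$, the same formulas give $\gamma_i$, $A$ and $w_i$.

Let $\omega\in\mathcal E$ and $u=\hat y-y$. By (7), $\|x(t)-y\|\le2\sum_{t_k>t}v_k\le2Z^3/t$. Thus (8) implies

$$|\langle a_i,u\rangle|\le\varepsilon\big(|\gamma_i(t)|+3Z^3\big)/t.\tag{10}$$

In particular, $|\langle a_{i_k},u\rangle|\le4\varepsilon Z^3/t_k$.

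The vector $\hat x(t)-x(t)$ is the image of $u$ under a product of the linear parts of the reflections. Orthogonal maps satisfy $\|Q_1\cdots Q_mu-u\|\le\sum_l\|Q_lu-u\|$, so

$$\|\hat x(t)-x(t)-u\|\le2\sum_{t_k>t}|\langle a_{i_k},u\rangle|\le8\varepsilon Z^7/t.$$

With (10), this gives $|\hat\gamma_i-\gamma_i|\le\varepsilon(|\gamma_i|+Z^8)$. Summing over the corrections then gives $\|\hat A(t)-A(t)\|\le5\varepsilon Z^{12}$. Since $|\gamma_i|\le|w_i|+Z^2$ by (5) and (7), we conclude that

$$\max\big(|\hat\gamma_i-\gamma_i|,\,|\hat w_i-w_i|\big)\le Z^{-10}(1+|w_i|).$$

It follows that

$$\big|e^{\hat w_i}\hat\gamma_i^--e^{w_i}\gamma_i^-\big|\le Z^{-10}\,e^{w_i+Z^{-10}(1+|w_i|)}(1+|w_i|)(1+|w_i|+Z^2)\le Z^{-3}.$$

For the last inequality, the factor multiplying $Z^{-10}$ is $O(Z^2)$ when $w_i<0$, and is at most $2Z^6$ when $0\le w_i\le3\Lambda$.

Set $\tilde\mu_i(t)=(e^{\hat w_i(t)}\hat\gamma_i(t)^-+Z^{-3})/(Mt)$ for $t>t_*$, and $\tilde\mu_i(t)=0$ otherwise. For $\omega\in\mathcal E$ we have $\mu_{i_k}(t_k)\le\tilde\mu_{i_k}(t_k)$ for all $k$, and

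$$\int_0^s\sum_i\tilde\mu_i\le\int_0^s\sum_i\mu_i+2Z^{-3}h\le\int_0^s\sum_i\mu_i+1.$$

Hence (9) is at most

$$e\prod_k\tilde\mu_{i_k}(t_k)\,\exp\Big(-\int_0^s\sum_i\tilde\mu_i(t)\,dt\Big).$$

Apart from the factor $e$, this has the form (6) in reversed time, and it does not involve $\xi(\omega)$. Its integral over all histories is therefore at most $e$. ∎

The next theorem bounds the cost of an epoch in terms of the approximate rank of the nearly active constraints.

**THEOREM 4.2.** *Let $\xi\in B(z,R)$ satisfy $v(\xi)\le D$, and let $\mathcal I=\{i:|g_i(\xi)|\le Z^{25}D\}$. Suppose that a subspace $V$ of dimension at most $q$, where $1\le q\le d$, satisfies*

$$\operatorname{dist}(a_i,V)\le\frac{Z^{-27}}{DT}\qquad\text{for all }i\in\mathcal I.\tag{11}$$

*Then, with probability at least $1-4Z^{-2}$, Epoch($T$) started at $\xi$ has a regular path and makes at most $108\,\kappa\Lambda\sqrt{qh}$ corrections.*

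**PROOF.** *Step 1: at most $Z^{53q}$ pairs suffice to describe all regular paths from $\xi$.* By (3), every such path stays in $X=B(\xi,2ZD)$. A constraint outside $\mathcal I$ is never violated in $X$, and it satisfies its inequality in (8) for all $y,\hat y\in X$.

Since only constraints in $\mathcal I$ are used, (7) and (11) show that $A(s)$ is within $2Z^{-24}\le\varepsilon/2$ of $V\cap B(0,Z^2)$. This set has an $\varepsilon/2$-net of size at most $(1+4Z^{25})^q\le Z^{26q}$. The net supplies $\hat A$.

To supply $\hat y$, put $\psi(u)=\operatorname{sign}(u)\ln(1+T|u|)$. Classify the points $y'\in X\cap(\xi+V)$ by the integers

$$\big\lfloor4\psi(g_i(y'))/\varepsilon\big\rfloor,\qquad i\in\mathcal I.$$

Here $|\psi(g_i(y'))|\le h+24\Lambda\le2Z^2$. The class of a point is thus determined by its membership in $H\le17MZ^{25}$ half-spaces. In an affine space of dimension at most $q$, these determine at most $\sum_{l\le q}\binom Hl\le(H+1)^q\le Z^{27q}$ classes. Choose a representative of each class.

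Given $y\in X$, let $y'$ be its orthogonal projection onto $\xi+V$, and let $\hat y$ represent the class of $y'$. For $i\in\mathcal I$, (11) gives $|g_i(y)-g_i(y')|\le\varepsilon/(4T)$. Since $(\psi^{-1})'(u)=e^{|u|}/T$, we also have

$$|g_i(y')-g_i(\hat y)|\le\tfrac\varepsilon2\big(|g_i(y')|+1/T\big).$$

Together these imply (8), which completes Step 1.

By Lemma 4.1, for each fixed $s\in[t_*,T]$ and each $K>0$,

$$\Pr\big(\text{the path is regular on }[0,s]\text{ and }U(s)\ge K/2\big)\le e^2Z^{53q}e^{-K/2}.\tag{12}$$

*Step 2: there are few corrections while $U$ is small.* Put

$$K=120q\Lambda\le Z^2,\qquad S_*=6\Lambda\kappa^2,\qquad m=\sqrt{S_*Kh},\qquad\theta=S_*/m.$$

Let $\sigma$ be the first time at which $U=K$, or $T$ if there is no such time in $[0,T]$.

The probability of a correction in $[0,t_*]$ is at most $e^{Dt_*}-1\le2Z^{-2}$. By Lemma 3.1, $S(\sigma)\le S_*$, so at most $m$ corrections up to $\sigma$ have $t_kv_k>\theta$.

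Let $Y$ count the corrections in $(t_*,\sigma]$ with $t_kv_k\le\theta$. Their total intensity at time $t$ is at most $K\theta/t$, whose integral over $(t_*,T]$ is $K\theta h=m$. Thus $Y$ is stochastically dominated by a Poisson variable of mean $m$, and

$$\Pr(Y\ge3m)\le e^{(e-1)m-3m}\le e^{-m}\le Z^{-2}.$$

With probability at least $1-3Z^{-2}$, therefore, there is no correction in $[0,t_*]$ and there are at most $4m\le Z^4$ corrections up to $\sigma$. In that case the path is regular on $[0,\sigma]$.

*Step 3: $U$ is unlikely to reach $K$.* Suppose that the path is regular on $[0,\sigma]$ and $U(\sigma)=K$. Then $\sigma>t_*$, because $U\le e^{Dt_*}<2$ on $[0,t_*]$.

The grid $t_*\exp(l/(2Z^2))$, $l=0,1,\dots$, has at most $3Z^4$ points in $[t_*,T]$. Let $s$ be its last point not exceeding $\sigma$. By (7), $w_i'(t)\le Z^2/t$ between corrections, so $w_i(\sigma)-w_i(s)\le1/2$ for all $i$. Hence $U(s)\ge K/2$. By (12) and a union bound over the grid, this has probability at most $3e^2Z^{4-7q}\le Z^{-2}$.

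Outside the exceptional events, $\sigma=T$, the path is regular, and the number of corrections is at most $4m\le108\,\kappa\Lambda\sqrt{qh}$. ∎

We also need to know that an epoch, even a very long one, cannot greatly concentrate the distribution of the iterate.

**LEMMA 4.3.** *Let $N=d$. Suppose that the initial point of Epoch($T$) has a subprobability distribution on $B(z,R)$ with density at most $H$. Then the distribution of $x(T)$, restricted to regular paths, has density at most $HZ^{27d}$.*

**PROOF.** For a fixed history $\omega$, the map from the initial point to the endpoint $y$ is an isometry. Denote its inverse by $\xi(y,\omega)$. By a change of variables, the density in question is at most

$$H\int f_{\xi(y,\omega)}(\omega)\,\mathbf 1\{\text{the path is regular}\}\,d\omega.$$

Fix $y$ and an $\varepsilon$-net of $B(0,Z^2)$ with at most $Z^{26d}$ points. Each path counted by the integral is described by $(y,\hat A)$ for some $\hat A$ in the net. By Lemma 4.1, the integral is at most $e^2Z^{26d}\le Z^{27d}$. ∎

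## 5. THE COST OF REACHING A FEASIBLE POINT

### 5.1 A Random Starting Point

Given a point $\bar x$ and a radius $\delta>0$, the algorithm is as follows.

1. Draw $x$ uniformly from $B(\bar x,\delta)$.
2. For $j=1,2,\dots$, run Epoch($T_j$), where $T_j=e^{\ell_j}/\delta$ and $\ell_j=(5/4)^j$.

**THEOREM 5.1.** *Suppose that $B(z,r)$ is contained in the feasible set. Let $R\ge\max(r,\|\bar x-z\|+\delta)$ and $\kappa=R/r$. For every $p\in(0,1)$, with probability at least $1-p$, the algorithm stops at a feasible point after at most*

$$C\,\kappa\sqrt d\;\ln^3\frac{2MN\kappa R}{\delta p}$$

*passes, and hence at most that many corrections. In particular, it stops with probability one, and its expected number of passes is $O(\kappa\sqrt d\,\ln^3(2MN\kappa R/\delta))$.*

The proof balances two effects. The quantity $h$ in Theorem 4.2 grows like $\ell_j$. On the other hand, a point with bounded density is unlikely to lie very close to many independent hyperplanes, so the rank $q$ falls like $d/\ell_j$, up to logarithms. The product $qh$ stays nearly linear in $d$ until the rank reaches zero.

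**PROOF.** Multiplying all lengths by a constant and dividing all times by it does not affect the control. We may therefore take $\delta=1$. Put $Z=C_0MN\kappa R/p$, where $C_0$ is a large absolute constant, and $\Lambda=\ln Z$.

The process depends only on the projection of the iterate onto the span of the normals, so we work in that span and identify it with $\mathbb R^d$. The ratio of the volumes of the unit balls in dimensions $l-1$ and $l$ is at most $l$. Hence the projected starting point has density at most $N^d\le Z^d$.

Let $J$ be the first index with $\ell_J>420d\Lambda^2$. For large $C_0$ we have $J\le5\Lambda$. In epoch $j\le J$, we use Section 4 with $T=T_j$ and $D=D_j$, where

$$D_1=R,\qquad D_j=Z^2/T_{j-1}=Z^2e^{-0.8\ell_j}\quad(j\ge2).$$

Then $D_jT_j\ge1$, and the corresponding value of $h$ satisfies $h_j\le\ell_j+4\Lambda\le Z^2$.

Let $\xi_j$ be the initial point of epoch $j$, and let $\mathcal R_j$ be the event that all earlier epochs have regular paths. On $\mathcal R_j$ we have $v(\xi_j)\le D_j$. This is clear for $j=1$ and follows from (7) otherwise. By repeated use of Lemma 4.3,

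$$\text{the distribution of }\xi_j\text{, restricted to }\mathcal R_j\text{, has density at most }Z^{d+27d(j-1)}.\tag{13}$$

Call epoch $j$ *early* if $\ell_j<300\Lambda$, and *late* otherwise. In an early epoch, Theorem 4.2 applies with $V=\mathbb R^d$ and $q=d$, and $qh_j\le304d\Lambda$.

For a late epoch, let $q_j(x)$ be the greatest length of a sequence of constraints such that

- each has $|g_i(x)|\le e^{-0.7\ell_j}$;
- each normal is at distance greater than $e^{-0.3\ell_j}$ from the span of the preceding normals.

Since $\ell_j\ge300\Lambda$, we have

$$Z^{25}D_j\le e^{-0.7\ell_j},\qquad\frac{Z^{-27}}{D_jT_j}=Z^{-29}e^{-0.2\ell_j}\ge e^{-0.3\ell_j}.$$

By maximality, the span of the normals in a longest such sequence at $\xi_j$ satisfies (11). Theorem 4.2 therefore applies with $q=\max(1,q_j(\xi_j))$.

We next bound $q_j(\xi_j)$. Fix a sequence of $n\le d$ normals with the second property above, and use their Gram–Schmidt coordinates. Once the first $l-1$ coordinates are fixed, the first property for the $l$th constraint confines the $l$th coordinate to an interval of length at most $2e^{-0.4\ell_j}$. Summing over the at most $M^n$ sequences gives

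$$\operatorname{vol}\{x\in B(z,R):q_j(x)\ge n\}\le\big(2Me^{-0.4\ell_j}\big)^n(2R)^{d-n}\le Z^de^{-n\ell_j/3}.$$

For $n>d$ the set is empty. By (13) and $j\le5\Lambda$,

$$\Pr\big(\mathcal R_j\text{ and }q_j(\xi_j)\ge n\big)\le\exp\big(135d\Lambda^2-n\ell_j/3\big).$$

Taking $n=\lceil420d\Lambda^2/\ell_j\rceil$, we obtain

$$\Pr\big(\mathcal R_j\text{ and }q_j(\xi_j)\ge420d\Lambda^2/\ell_j\big)\le Z^{-2}.\tag{14}$$

For each $j<J$, apply Theorem 4.2 on $\mathcal R_j$, conditionally on the preceding epochs. For each late $j\le J$, apply (14). The total probability of the exceptional events is at most $5JZ^{-2}\le p$. Suppose that none of them occurs. Then $\mathcal R_J$ holds, by induction.

For a late $j<J$ we have $420d\Lambda^2/\ell_j\ge1$ and $h_j\le2\ell_j$, so $qh_j\le840d\Lambda^2$. The same bound holds for the early epochs. Each epoch before $J$ thus makes $O(\kappa\sqrt d\,\Lambda^2)$ corrections, and together they use $O(\kappa\sqrt d\,\Lambda^3)$ passes.

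Finally, epoch $J$ is late and $420d\Lambda^2/\ell_J<1$, so $q_J(\xi_J)=0$. The normals have length 1, so no constraint has $|g_i(\xi_J)|\le e^{-0.7\ell_J}$. But $v(\xi_J)\le D_J\le e^{-0.7\ell_J}$. Hence $\xi_J$ is feasible, and at most one further pass is needed to detect this.

The algorithm does not depend on $p$, so the bound on the expectation follows by integrating the tail bound. ∎

On the problems of Theorem 2.2, this algorithm uses $O(\kappa\ln^3\kappa)$ checks in expectation. The three established controls use at least $c\kappa^2$, with the same iterative step and the same starting distribution.

### 5.2 A Prescribed Starting Point

The improvement in the dependence on $\kappa$ does not require a random start. Suppose that we are given $\bar\kappa\ge\kappa$ and $p\in(0,1)$. Put $Z=C_0M\bar\kappa/p$, with $C_0$ a large absolute constant. While the current point $x$ is infeasible, run Epoch($Z^5/v(x)$).

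**THEOREM 5.2.** *From every starting point in $B(z,R)$, with probability at least $1-p$, this algorithm stops at a feasible point after at most $CM\kappa\sqrt d\,\ln^{3/2}(2M\bar\kappa/p)$ passes.*

**PROOF.** Apply Theorem 4.2 with $D=v(x)$, $q=d$ and $V$ the span of all the normals. Here $h=7\Lambda$, where $\Lambda=\ln Z$. With probability at least $1-4MZ^{-2}\ge1-p$, each of the first $M$ epochs that is executed has a regular path and makes $O(\kappa\sqrt d\,\Lambda^{3/2})$ corrections. By (7), each either reaches feasibility or divides the largest violation by at least $Z^3>4\kappa^2$.

It suffices to show that, among any $M+1$ infeasible iterates in a finite sequence of corrections, two have largest violations within a factor $4\kappa^2$ of each other.

Prolong the sequence by always correcting the most violated constraint. By (2), the prolonged sequence ends at, or converges to, a feasible point $x^*$. Put $s_i=-g_i(x^*)\ge0$. Let $x$ be an infeasible iterate and let $\Delta=\|x-x^*\|$. By the feasibility of $x^*$ and (3),

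$$v(x)\le\Delta\le2\kappa v(x).$$

Sum (1) over the corrections from $x$ onward, first with $y=x^*$ and then with $y=z$. This gives

$$\Delta^2=4\sum_kv_ks_{i_k},\qquad4r\sum_kv_k\le\|x-z\|^2-\|x^*-z\|^2\le2R\Delta.$$

Hence one of the constraints used has $s_i\ge\Delta/(2\kappa)$. That constraint is violated at a point within distance $\Delta$ of $x^*$, so also $s_i\le\Delta$. Therefore

$$v(x)\in\big[\,s_i/(2\kappa),\ 2\kappa s_i\,\big].$$

There are only $M$ such intervals, so two of the $M+1$ values lie in the same one. ∎

## 6. CONCLUSIONS

For full-dimensional systems of linear inequalities, the choice of control can lower the exponent of $\kappa$ in the cost of the reflection algorithm from 2 to 1, with no change to the iterative step. With a random starting point and $\kappa\ge4\sqrt d$, the best possible worst-case number of reflections needed for exact feasibility is $\kappa\sqrt d$, up to logarithmic factors.

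This optimality statement concerns corrections. Our control spends $M$ checks on each correction, and we have not determined the optimal dependence of the number of checks on $M$. We also do not know whether the extra factor $M$ for a prescribed starting point can be removed. The analysis assumes exact arithmetic, and we make no claim about the speed of a floating-point implementation.
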